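\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\allowdisplaybreaks[4]
\numberwithin{equation}{section}

\title[Circulant matrices and merit factors]{Large deviations for random
circulant matrices and binary sequences of merit factor near one}
\author{Claude}
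\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study circulant matrices whose first row consists of independent random
signs with arbitrary weights in $[0,1]$. Exponential moments of singular
value statistics are shown to agree, on the exponential scale, with those of
a Gaussian circulant matrix with adjusted variances. The test function is a
small negative multiple of the fourth power plus a small smooth function of
compact support. It follows that for $F$ in some interval $(1,F_0)$, the
number of binary sequences with aperiodic merit factor at least $F$ has an
exponential growth rate, given by a Gaussian variational problem. As $F$
decreases to $1$, the proportion of such sequences decays at asymptotically
half the rate predicted by Golay's ergodicity postulate.
\end{abstract}

\maketitle

\section{Introduction}

For $x=(x_0,\dotsc,x_{n-1})\in\R^n$, let $\mathcal{C}(x)$ be the circulant
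matrix with first row $x$. With $\omega=e^{2\pi i/n}$, the normal matrix
$n^{-1/2}\mathcal{C}(x)$ has eigenvalues
\[
\lambda_k(x)=(Ux)_k=\frac{1}{\sqrt n}\sum_{j=0}^{n-1}\omega^{jk}x_j,
\qquad k=0,\dotsc,n-1.
\]
Throughout, $X_0,X_1,\dotsc$ are independent uniform signs. Meckes
\cite{Meckes} proved that the empirical distribution of the $\lambda_k(X)$
tends to the complex normal law, and his argument bounds the probability of a
fixed deviation by $e^{-cn}$. He also showed that Gaussian entries give
independent eigenvalues, so that in the Gaussian case the exact exponent is
classical. For signs, finding the exponent is a counting problem.

The best known such problem concerns a first row made of $N$ signs followed by
zeros. The \emph{merit factor} of $x\in\{-1,1\}^N$ is
\[
F(x)=\frac{N^2}{2\sum_{u=1}^{N-1}c_u^2},\qquad
c_u=\sum_{j=0}^{N-1-u}x_jx_{j+u}.
\]
Put $p_x(z)=\sum_j x_jz^j$, and pad $x$ with zeros to a length $n\ge 2N$. Then
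\begin{equation}\label{E:pad}
N^2\Big(1+\frac1{F(x)}\Big)=\norm{p_x}_4^4=n\sum_k\abs{\lambda_k(x)}^4,
\end{equation}
where the norm is taken on the unit circle. Most sequences have merit factor
close to $1$ \cite{BL}. Golay \cite{Golay} estimated how many do better by
treating the $c_u$ as independent, an assumption which he called the
ergodicity postulate. Bernasconi \cite{Bernasconi} recast the question as one
about the free energy of a spin system, which became a standard model of a
glass without disorder \cite{BM,MPR}. For the variant without zero padding,
Marinari, Parisi, and Ritort \cite{MPR} predicted the high temperature free
energy. Their formula does not apply to the original, aperiodic problem (see
\cite{MR}). There the eigenvalues have long-range correlations even for
Gaussian entries.

The rigorous results known to us on the distribution of $F$ concern its
moments and central limit theorems \cite{Jedwab,KR,CFZ}, and the recent
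announcement that it is unbounded \cite{OpenAI}. They do not give the
exponential order of $\Prob[F(X)\ge F]$ for any $F>1$. Here we show that this
exponent exists and identify it for all $F$ in a nontrivial interval
$(1,F_0)$. The main step is a high temperature comparison between weighted
sign circulants and Gaussian circulants.

The results are stated in Section \ref{S:results}. In Section \ref{S:gap} we
prove a spectral gap for a truncation of the relevant Gibbs measure, and in
Section \ref{S:sampling} we deduce that it can be approximately sampled in a
bounded number of parallel steps. Section \ref{S:clt} contains a central limit
theorem for such procedures. The two main theorems are proved in Sections
\ref{S:comparison} and \ref{S:merit}.

\section{Exponential moments and merit factors}\label{S:results}

Given $\beta\ge0$ and a smooth, compactly supported, radial function
$W:\C\to\R$, define
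\[
\cH(x)=\sum_{k=0}^{n-1}\big(W(\lambda_k(x))-\beta\abs{\lambda_k(x)}^4\big).
\]
Let $g_0,g_1,\dotsc$ be independent standard normal variables, and let
$\kappa(v)=\frac12(v^{-1}-1+\log v)$. Products and square roots of vectors are
taken coordinatewise.

\begin{thm}\label{T:comparison}
There is an absolute constant $\eps_0>0$ such that if
$\beta+\norm{W}_{C^4}\le\eps_0$, then uniformly in $a\in[0,1]^n$,
\begin{equation}\label{E:comparison}
\log\E e^{\cH(aX)}
=\min_{v\in[1/2,2]^n}\Big\{\sum_j\kappa(v_j)
  +\log\E e^{\cH(a\sqrt v\,g)}\Big\}+o(n).
\end{equation}
\end{thm}

With $t_j=v_j^{-1}-1$, the expression in braces equals
\begin{equation}\label{E:multipliers}
\log\E\exp\Big(\cH(ag)-\frac12\sum_jt_j(g_j^2-1)\Big),
\end{equation}
which is convex in $t$. So at this scale the constraints $X_j^2=1$ act only
through Lagrange multipliers. For constant weights the minimum is explicit.

\begin{cor}\label{T:flat}
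Under the hypotheses of Theorem \ref{T:comparison}, with $Z$ standard complex
normal,
\[
\lim_{n\to\infty}\frac1n\log\E e^{\cH(X)}
=\min_{1/2\le v\le2}\Big\{\kappa(v)
 +\frac12\log\E e^{2W(\sqrt vZ)-2\beta v^2\abs{Z}^4}\Big\}.
\]
\end{cor}

\begin{proof}
For $a\equiv1$ the convex function \eqref{E:multipliers} is invariant under
cyclic shifts, so it has a constant minimizer. The $\lambda_k(g)$ with
$0<k<n/2$ are independent copies of $Z$, and
$\lambda_{n-k}=\overline{\lambda_k}$. The at most two real eigenvalues are
independent of these and contribute $O(1)$.
\end{proof}

The case $W=0$ is the periodic model of \cite{MPR}. Our main application is to
the aperiodic one.

\begin{thm}\label{T:merit}
There are absolute constants $\beta_0>0$ and $F_0>1$ with the following
properties. Write $F_N=F(X_0,\dotsc,X_{N-1})$.
\begin{enumerate}
\item For $0\le\beta\le\beta_0$ the limit
$\Lambda(\beta)=\lim_N N^{-1}\log\E e^{-\beta N/F_N}$ exists, and
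\[
\Lambda(\beta)=\beta+\lim_{N\to\infty}\frac1N\min_{v\in[1/2,2]^N}
\Big\{\sum_j\kappa(v_j)
+\log\E e^{-\beta\Vert p_{\sqrt v g}\Vert_4^4/N}\Big\}.
\]
\item For $1<F<F_0$, the number of $x\in\{-1,1\}^N$ with $F(x)\ge F$ is
\[
2^Ne^{-NI(F)+o(N)},\qquad
I(F)=\max_{0\le\beta\le\beta_0}\big(-\beta/F-\Lambda(\beta)\big).
\]
\item As $\beta\downarrow0$ and $F\downarrow1$,
\[
\Lambda(\beta)=-\beta+\tfrac83\beta^2+o(\beta^2),\qquad
I(F)=\big(\tfrac3{32}+o(1)\big)(F-1)^2.
\]
\end{enumerate}
\end{thm}

If the $c_u$ were independent centered normal variables with variances $N-u$,
as in the postulate, then $\Lambda(\beta)$ would be
\[
-\frac12\int_0^1\log(1+4\beta t)\,dt=-\beta+\tfrac43\beta^2+O(\beta^3),
\]
and $3/32$ would be replaced by $3/16$. Thus for each fixed $F>1$ close enough
to $1$, the postulate undercounts by a factor exponential in $N$. The factor
$2$ is already visible in the variance of $1/F_N$ \cite{Jedwab}, but the
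variance does not control exponentially rare events.

Both theorems are high temperature statements. We have not computed the
constants, and we make no claim about large merit factors. The Gaussian model
in Theorem \ref{T:merit} is log-concave, but we know no closed form for its
free energy.

\medskip

The proof of Theorem \ref{T:comparison} gradually replaces signs by Gaussian
variables. This is possible once the \emph{cavity field}, the derivative of
$\cH$ at a vacant site, is known to be approximately normal under the Gibbs
measure. There is no disorder to average over, in contrast with the Haar
orthogonal models of \cite{BS,FW}. Moreover the Hessian of $\cH$ is not
uniformly bounded, however small $\beta>0$ is. We exploit the fact that the
large part of the Hessian is negative.

\section{A spectral gap}\label{S:gap}

For $f$ on a cube $\{-1,1\}^I$, let
$\partial_if=\frac12(f|_{\sigma_i=1}-f|_{\sigma_i=-1})$ and
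$\partial f=(\partial_if)_i$. The Gibbs measure of a function $\varphi$ is the
probability measure $\mu\propto e^\varphi$, and $\av{\cdot}$ denotes its
expectation. Given the other spins, $\sigma_i$ has mean
$m_i=\tanh\partial_i\varphi$ and variance $\nu_i=1-m_i^2$. Let $J(\sigma)$ be
the matrix $(\partial_i\partial_j\varphi)$, whose diagonal is zero, and let
$J\circ J$ be its entrywise square.

The next result is proved by the discrete Bochner method of \cite{BCDP}.
Related spectral criteria appear in \cite{EKZ,AJKPV2}, and for quadratic
$\varphi$ with large negative eigenvalues in \cite{AKV}.

\begin{prop}\label{T:gap}
There is an absolute $\delta_0>0$ such that if $J(\sigma)\le\delta_0 I$ and
$\norm{J(\sigma)\circ J(\sigma)}\le\delta_0$ for all $\sigma$, then for all $f$,
\begin{equation}\label{E:poincare}
\Var_\mu f\le\frac98\sum_i\av{\nu_i(\partial_if)^2}.
\end{equation}
\end{prop}

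Note that the hypotheses survive fixing some spins and adding a linear
function to $\varphi$.

\begin{proof}
The maps $Q_if=(\sigma_i-m_i)\partial_if$ are orthogonal projections in
$L^2(\mu)$. Their sum $\mathcal L$ has the constants as its kernel, and
$\av{f\mathcal Lf}=\sum_i\av{\nu_i(\partial_if)^2}$.

Fix $i\ne j$ and condition on all other spins. Then $J=J_{ij}$ is constant and
$\abs J\le\sqrt{\delta_0}$. Changing $(\sigma_i,\sigma_j)$ changes $\nu_i$ and
$\nu_j$ only by factors $1+O(\abs J)$. For $p=p(\sigma_j)$ and
$q=q(\sigma_i)$, let $K(p,q)$ be the conditional expectation of
\[
\big[(\sigma_i-m_i)(\sigma_j-m_j)+J\nu_i\nu_j\big]pq .
\]
Averaging the first term over $\sigma_j$ shows that $K(1,q)$ is the
conditional expectation of $\nu_j(J\nu_i-\partial_jm_i)q$. Since
$\partial_jm_i=J\nu_i(1+O(\abs J))$, we get
$\abs{K(1,q)}\le CJ^2\nu_i\nu_j\max\abs q$, and similarly for $K(p,1)$.

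For signs $s,t$, the product $(\sigma_j-t)(\sigma_i-s)$ is supported at one
point, and evaluating there gives
$K(\sigma_j-t,\sigma_i-s)=(1+O(\abs J))\nu_i\nu_j$. Write
$\partial_if=p_0+c(\sigma_j-t)$ and $\partial_jf=q_0+c(\sigma_i-s)$, where
$c=\partial_i\partial_jf$. Then
\begin{align*}
K(\partial_if,\partial_jf)
&\ge\nu_i\nu_j\big[\tfrac12c^2-CJ^2(\abs{p_0q_0}+\abs{cp_0}+\abs{cq_0})\big]\\
&\ge-C\nu_i\nu_j\big[J^2\abs{p_0q_0}+J^4(p_0^2+q_0^2)\big].
\end{align*}
This holds for every $(s,t)$, so we may average over $(s,t)$ with the
conditional law. Removing the conditioning, $\av{Q_if\,Q_jf}$ is at least
\[
-\av{\nu_i\nu_j\big[J_{ij}\partial_if\,\partial_jf
+CJ_{ij}^2\abs{\partial_if\,\partial_jf}
+CJ_{ij}^4((\partial_if)^2+(\partial_jf)^2)\big]}.
\]
Sum over $i\ne j$, using $\nu_i\le1$ and
$\sum_jJ_{ij}^4\le\norm{J\circ J}^2$. We obtain
$\av{(\mathcal Lf)^2}\ge(1-C\delta_0)\av{f\mathcal Lf}$. For small $\delta_0$,
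all nonzero eigenvalues of $\mathcal L$ are therefore at least $8/9$.
\end{proof}

To treat signs and approximate Gaussians together, call $B$ a \emph{spin
matrix of width $M$} if it maps $\R^{nM}$ to $\R^n$ by
\[
(B\sigma)_j=\sum_{l=1}^Mb_{jl}\sigma_{jl},\qquad
b_j=(b_{jl})_l,\quad\abs{b_j}^2\le2.
\]
A site $j$ with $b_j=0$ is a \emph{hole}. Under \eqref{E:poincare}, a function
with bounded $\abs{\partial f}$ has exponential tails about its mean
\cite[Section 3.1]{Ledoux}. So if $\varphi$ is even and \eqref{E:poincare}
holds, then
\begin{equation}\label{E:moments}
\av{\abs{\lambda_k(B\sigma)}^p}\le C_p,
\end{equation}
with $C_p$ depending only on $p$. Fix $K_0=C_4+2$.

We now truncate $\cH$ in two ways. For $A\ge1$ let
\[
V(z)=4A^4\Big(\sqrt{1+\abs z^2/A^2}-1\Big)^2,\qquad
\psi(x)=\frac1n\sum_kV(\lambda_k(x)).
\]
Then $\sqrt V$ is convex and $V\le\abs z^4$. By scaling from $A=1$, for
$0\le p\le4$,
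\begin{equation}\label{E:V}
\abs{D^pV}\le CV^{1-p/4},\qquad
\big\vert D^p(\abs z^4-V)\big\vert\le CA^{-2}\abs z^{6-p}.
\end{equation}
Fix a smooth $\zeta:[0,\infty)\to[0,1]$ which is $0$ on $[0,K_0]$ and $1$ on
$[K_0+1,\infty)$. Define $\chi$ by
\begin{equation}\label{E:chi}
\chi(0)=0,\qquad\chi'(0)=1,\qquad
-\frac{2t\chi''(t)}{\chi'(t)}=\frac{\zeta(t)\sqrt t}{1+\sqrt t}.
\end{equation}
Thus $\chi$ is concave, $\chi(t)=t$ for $t\le K_0$, and $\chi'(t)$ is a
constant multiple of $1/(1+\sqrt t)$ for large $t$. Set
\[
H(x)=\sum_kW(\lambda_k(x))-\beta n\chi(\psi(x))\ \ge\ \cH(x).
\]
Ordinary partial derivatives are written $D_j$.

\begin{lem}\label{T:criterion}
Suppose $\eps_0$ is a small enough absolute constant. Then for every $A\ge1$,
spin matrix $B$, $y\in\R^n$, and $t\in[0,2]$, the function
$\varphi(\sigma)=tH(y+B\sigma)$ satisfies the hypotheses of Proposition
\ref{T:gap}.
\end{lem}

\begin{proof}
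All constants in this proof are absolute, so we may take $t=1$. Put
$s=(1+\psi)^{1/4}$. Then $\chi'(\psi)\ge cs^{-2}$ and
$\vert\chi^{(l)}(\psi)\vert\le Cs^{2-4l}$ for $1\le l\le4$. By \eqref{E:V} and
the inequalities of H\"older, Bessel, and Hausdorff--Young,
\begin{equation}\label{E:psi}
\begin{aligned}
\abs{D_{j_1}\dotsm D_{j_p}\psi}&\le Cn^{-p/2}s^{4-p}&&(1\le p\le4),\\
\abs{\nabla D_{j_1}\dotsm D_{j_{p-1}}\psi}&\le Cn^{-p/2}s^{4-p}&&(2\le p\le4),\\
\norm{\nabla\psi}_4&\le Cn^{-1/2}s^3.
\end{aligned}
\end{equation}
The first two bounds also hold for $n^{-1}\sum_kW(\lambda_k)$, with $\eps_0$
in place of $s^{4-p}$. The chain rule now gives, on all of $\R^n$,
\begin{equation}\label{E:entries}
\abs{D_{j_1}\dotsm D_{j_p}H}\le C\eps_0n^{1-p/2}\qquad(2\le p\le4).
\end{equation}

Pass to the variables $\sigma_i$, $i=(j,l)$. Each $D_i$ contributes a factor
$b_i=b_{jl}$, we have $\sum_ib_i^2\le2n$, and $B^T$ has norm at most $\sqrt2$
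on $\ell^2$ and on $\ell^4$. For $i\ne i'$, the entry $J_{ii'}$ is the average
of $D_iD_{i'}\varphi$ as $(\sigma_i,\sigma_{i'})$ ranges over $[-1,1]^2$. Hence
\[
J_{ii'}=D_iD_{i'}\varphi-\sigma_iD_i^2D_{i'}\varphi
-\sigma_{i'}D_iD_{i'}^2\varphi+O(\eps_0\abs{b_ib_{i'}}/n).
\]
Let $\gamma=\nabla_\sigma\psi$ and
$d_i=\sigma_i(\chi''D_i^2\psi+\chi'''\gamma_i^2)$. By \eqref{E:psi},
$\abs d\le Cs^{-4}n^{-1/2}$. Also by \eqref{E:psi}, the matrix
$(\sigma_iD_i^2D_{i'}\varphi)$ equals $-\beta n\,d\gamma^T$ plus a matrix whose
$i$th row has length at most $C\eps_0b_i^2n^{-1/2}$. The latter matrix and the
error term above have Hilbert--Schmidt norm $O(\eps_0)$. The Hessian of the
$W$ term has operator norm $O(\eps_0)$, and all diagonal entries involved are
$O(\eps_0)$. Therefore
\begin{equation}\label{E:J}
J=-\beta n\big[\chi'\nabla_\sigma^2\psi+\chi''\gamma\gamma^T
-d\gamma^T-\gamma d^T\big]+J',\qquad\norm{J'}\le C\eps_0.
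\end{equation}

Since $\sqrt\psi$ is convex, $\gamma\gamma^T\le2\psi\nabla_\sigma^2\psi$.
Together with \eqref{E:chi}, this gives
\[
\chi'\nabla_\sigma^2\psi+\chi''\gamma\gamma^T
\ge\frac{\chi'}{2\psi(1+\sqrt\psi)}\gamma\gamma^T\ge cs^{-8}\gamma\gamma^T.
\]
(If $\psi=0$ then $\gamma=0$ and the left side is nonnegative.) On the other
hand, $d\gamma^T+\gamma d^T\le cs^{-8}\gamma\gamma^T+c^{-1}s^8dd^T$ and
$ns^8\abs d^2\le C$. Thus $J\le C\eps_0I$.

The symmetric matrices $J'$ and $\beta n\chi'\nabla_\sigma^2\psi$ have rows of
length $O(\eps_0)$, so their entrywise squares have norm $O(\eps_0^2)$. The
other terms of \eqref{E:J} have rank one. Hence
\[
\norm{J\circ J}\le C\eps_0^2\big(1+n^2s^{-12}\norm\gamma_4^4
+n^2\abs d^2\norm\gamma_4^2\big)\le C\eps_0^2. \qedhere
\]
\end{proof}

The essential point is that $\eps_0$ does not depend on $A$. This allows the
truncation to be removed.

\begin{lem}\label{T:truncation}
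For every spin matrix $B$, and $\sigma$ uniform on the cube,
\[
0\le\log\E e^{H(B\sigma)}-\log\E e^{\cH(B\sigma)}\le C(nA^{-2}+\sqrt n).
\]
Under the Gibbs measure of $H(B\sigma)$, $\Var_\mu\psi\le C/n$. Here $C$ is
absolute.
\end{lem}

\begin{proof}
By \eqref{E:V}, $\abs{\nabla(n\psi)}^2\le C\sum_k\abs{\lambda_k}^6$ and
$\vert D_j^2(n\psi)\vert\le C\abs x^2/n$. Hence
$\abs{\partial(n\psi)}^2\le C(n+\sum_k\abs{\lambda_k}^6)$, and the variance
bound follows from \eqref{E:poincare} and \eqref{E:moments}. By Jensen's
inequality, the difference of logarithms is at most
\[
\av{H-\cH}\le CA^{-2}\sum_k\av{\abs{\lambda_k}^6}+n\av{(\psi-K_0)_+},
\]
and $\av\psi\le K_0-2$.
\end{proof}

From now on constants may depend on $A$. The second and third derivatives of
$V$ are bounded and $\abs{\nabla V}^2\le CV$. So on all of $\R^n$,
\begin{equation}\label{E:regular}
\norm{\nabla^2H}\le C,\qquad\norm{\nabla^2D_jH}\le Cn^{-1/2}.
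\end{equation}
Write $h_j=D_jH$, $q_j=D_j^2H$, and $\bar q=n^{-1}\tr\nabla^2H$. Then
\begin{equation}\label{E:fields}
h=U^*\big[\nabla W-\beta\chi'(\psi)\nabla V\big](Ux),\qquad
\sum_j(q_j-\bar q)^2\le C.
\end{equation}
To see the last bound, note that a real quadratic form on $\C$, evaluated at
$\omega^{jk}$, is a constant plus the real part of a multiple of
$\omega^{2jk}$, and apply Parseval's identity. The remaining part
$-\beta n\chi''\nabla\psi\nabla\psi^T$ of the Hessian has rank one and bounded
norm. Finally, for $\varphi=H(B\sigma)$ and $i=(j,l)$, Taylor's formula gives
\begin{equation}\label{E:discrete}
\partial_i\varphi=b_ih_j-\sigma_ib_i^2q_j+O(n^{-1/2}).
\end{equation}

\section{Sampling in boundedly many steps}\label{S:sampling}

In this section $\mu$ is the Gibbs measure of $\varphi=H(B\sigma)$, and
$\KL$ denotes relative entropy. Constants depend on $A$ and the width $M$, but
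not otherwise on $B$.

Let $S$ contain each spin index independently with probability $\theta$. Let
$\pi_{\sigma,S}$ be the product measure which agrees with $\sigma$ off $S$ and
has mean $\tanh\partial_i\varphi(\sigma)$ at each $i\in S$. The \emph{parallel
chain} starts from a uniform $\sigma^0$ and draws $\sigma^{t+1}$ from
$\pi_{\sigma^t,S}$, with a fresh $S$ at each step.

\begin{prop}\label{T:sampling}
For every $\eps>0$ there are $\theta$ and $T$ such that for all large $n$, all
$B$, and all $n^{-1/2}$-Lipschitz functions $\Theta:\R^n\to\R$,
\[
\abs{\E\Theta(B\sigma^T)-\av{\Theta(B\sigma)}}\le\eps.
\]
\end{prop}

The first step of the proof is the entropic independence argument of
\cite{AJKPV1}; see also \cite{CE}.

\begin{proof}
For a measure $\rho$, let $\rho_{\sigma,S}$ be $\rho$ conditioned to agree
with $\sigma$ off $S$. Put
$\mathcal D(\theta)=\E_S\E_{\sigma\sim\rho}
\KL(\rho_{\sigma,S}\vert\mu_{\sigma,S})$. We first show that
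\begin{equation}\label{E:factorization}
\mathcal D(\theta)\ge\theta^{9/8}\KL(\rho\vert\mu).
\end{equation}
Let $\mu'=\mu_{\sigma,S}$. By \eqref{E:poincare}, a linear tilt of $\mu'$ with
mean $m$ has covariance at most $\frac98\diag(1-m_i^2)$. So the Legendre
transform of the log-Laplace transform of $\mu'$ has Hessian at least
$\frac89\diag(1-m_i^2)^{-1}$. This transform, evaluated at the mean of a
measure $\rho'$, is at most $\KL(\rho'\vert\mu')$. Integrating twice from the
mean of $\mu'$ gives
\[
\sum_{i\in S}\KL(\rho_i'\vert\mu_i')\le\tfrac98\KL(\rho'\vert\mu')
\]
for the one-spin marginals. By the chain rule for entropy, the average of the
left side with $\rho'=\rho_{\sigma,S}$ is $\theta\mathcal D'(\theta)$. Thus
$\theta\mathcal D'\le\frac98\mathcal D$, which implies
\eqref{E:factorization}.

\medskip

Next we compare $\mu_{\sigma,S}$ with $\pi=\pi_{\sigma,S}$. We have
$\mu_{\sigma,S}\propto e^R\pi$, where
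$R(\sigma')=\varphi(\sigma')-\partial\varphi(\sigma)\cdot\sigma'$. Let
$K(t)=\log\E_\pi e^{tR}$ and $\Gamma=\max_{[0,2]}K''$. Then each of
\begin{equation}\label{E:three}
\KL(\pi\vert\mu_{\sigma,S}),\qquad\KL(\mu_{\sigma,S}\vert\pi),\qquad
\log\E_\pi(d\mu_{\sigma,S}/d\pi)^2
\end{equation}
is at most $\Gamma$. We claim that for every $\sigma$,
\begin{equation}\label{E:Gamma}
\E_S\Gamma\le C(\theta^{3/2}n+1).
\end{equation}

Let $\Delta=\sigma'-\sigma$ and $w=UB\Delta$, and let $J_0$ be the
off-diagonal part of $\nabla^2\varphi(\sigma)$. Expanding \eqref{E:fields} to
first order, and using \eqref{E:regular} and \eqref{E:discrete},
\[
\sum_{i\in S}\big(\partial_iR(\sigma')-(J_0\Delta)_i\big)^2
\le C\Big(\sum_k\min\{\abs{w_k}^4,\abs{w_k}^2\}+\frac{\abs S^2}n+1\Big).
\]
Hence $\sum_{i\in S}(\partial_iR)^2\le C(Y^2+Y_0)$, where
$Y_0=\theta^{1/2}\abs S+\abs S^2/n+1$ and
\[
Y=\abs{(J_0\Delta)_S}+\Big(\sum_k(\abs{w_k}-\theta^{1/4})_+^2\Big)^{1/2}.
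\]
The function $Y$ is convex and $C$-Lipschitz in $\sigma'$. By Talagrand's
inequality \cite[Section 4.2]{Ledoux}, $\E_\pi e^{c(Y-\E_\pi Y)^2}\le2$.
Consequently $\E_\rho Y^2\le C(\E_\pi Y^2+1+\KL(\rho\vert\pi))$ for every
$\rho$. The measure $\rho\propto e^{tR}\pi$ satisfies \eqref{E:poincare} by
Lemma \ref{T:criterion}, and $\KL(\rho\vert\pi)=\int_0^tuK''(u)\,du$. So
\[
K''(t)=\Var_\rho R\le C\Big(\E_\pi Y^2+Y_0+\int_0^tK''(u)\,du\Big),
\]
and Gronwall's lemma gives $\Gamma\le C(\E_\pi Y^2+Y_0)$.

Now average over $S$. The $\Delta_i$ become independent, with
$\Prob[\Delta_i\ne0]\le\theta$. Since $(J_0\Delta)_i$ is independent of the
event $i\in S$,
\[
\E\abs{(J_0\Delta)_S}^2=\theta\,\E\abs{J_0\Delta}^2\le C\theta^2n.
\]
Moreover
$(\abs{w_k}-\theta^{1/4})_+\le\abs{\E w_k}+\theta^{-1/4}\abs{w_k-\E w_k}^2$,
where $\abs{\E w}^2\le C\theta^2n$ and
$\E\abs{w_k-\E w_k}^4\le C(\theta^2+\theta/n)$. This proves \eqref{E:Gamma}.

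\medskip

Let $\rho^t$ be the law of $\sigma^t$. The chain rule and convexity of
entropy, with \eqref{E:factorization} and \eqref{E:Gamma}, give
\[
\KL(\rho^{t+1}\vert\mu)\le(1-\theta^{9/8})\KL(\rho^t\vert\mu)
+C(\theta^{3/2}n+1).
\]
Since $\KL(\rho^0\vert\mu)\le Cn$, there is $T=T(\theta)$ with
$\KL(\rho^T\vert\mu)\le C\theta^{3/8}n$ for large $n$.

\medskip

It remains to pass from entropy to expectations, which we do by Herbst's
argument. Let $f$ be $1$-Lipschitz in the Hamming metric, and let
$\rho\propto e^{tf}\mu$ with $0<t\le1$. Write $\rho'=\rho_{\sigma,S}$ and
$\mu'=\mu_{\sigma,S}$. By Jensen's inequality,
\[
\KL(\rho'\vert\mu')\le t(\E_{\rho'}f-\E_{\mu'}f)\le t\abs S.
\]
The entropy inequality and \eqref{E:three} then give
$\KL(\rho'\vert\pi)\le2t\abs S+\Gamma$. Marton's inequality
\cite[Chapter 6]{Ledoux} states that
$\abs{\E_{\rho'}f-\E_\pi f}^2\le\frac12\abs S\KL(\rho'\vert\pi)$. Applying it
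to both $\rho'$ and $\mu'$ improves the bound above to
\[
\KL(\rho'\vert\mu')\le Ct\sqrt{\abs S(t\abs S+\Gamma)}.
\]
Take $\theta=\max\{t^2,n^{-1/2}\}$ in \eqref{E:factorization} and
\eqref{E:Gamma}. This yields
\[
\frac d{dt}\Big(\frac1t\log\av{e^{tf}}\Big)=\frac{\KL(\rho\vert\mu)}{t^2}
\le\frac{Cn}t\big(t^{1/4}+n^{-1/16}\big).
\]
At $t=n^{-2}$ we have $t^{-1}\log\av{e^{tf}}=\av f+O(1)$. Integrating from
there, we find for every measure $\tilde\rho$ and fixed $t\in(0,1]$ that
\[
\E_{\tilde\rho}f-\av f\le t^{-1}\KL(\tilde\rho\vert\mu)+Cnt^{1/4}+o(n).
\]
Finally, $n\Theta(B\sigma)$ changes by at most $C\sqrt{nr}$ when $r$ spins are
flipped. It is therefore within $\eps n/4$ of a function which is
$C/\eps$-Lipschitz in the Hamming metric. Apply the last display to plus and
minus this function, with $\tilde\rho=\rho^T$. Choosing first $t$ and then the
parameter $\theta$ of the chain small completes the proof.
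\end{proof}

\section{A central limit theorem at the holes}\label{S:clt}

Now let the rows $b_j$ of $B$ be random and independent, with laws which may
depend on $j$ and $n$. Let $\xi_0,\dotsc,\xi_{n-1}$ be standard Gaussian
vectors of a fixed dimension, independent of each other and of $B$. For
$w\in\R^n$, let $w^\circ$ be $w$ with its coordinates at the holes set to zero.

An \emph{iteration} is a finite list of random vectors $w^t\in\R^n$, each
given by one of the rules
\begin{align}
w^t_j&=f(b_j;\xi_j,w_j^1,\dotsc,w_j^{t-1}),\label{E:site}\\
w^t&=U^*Q\big(U(w^s)^\circ\big),\quad s<t.\label{E:frequency}
\end{align}
Here $f(b;\cdot)$ is odd, and $Q$ is the gradient of a radial function on
$\C$, applied coordinatewise. The functions $f$ and $Q$ may depend on $t$ but
not on $n$.

The iteration is \emph{smooth} if all the $f(b;\cdot)$ and $Q$ have uniformly
bounded first and second derivatives. It is \emph{polynomial} if they are
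polynomials with uniformly bounded degrees and coefficients. A sequence of
random vectors $w\in\R^n$ is \emph{approximable} if
$\limsup_n n^{-1}\E\abs{w-w'}^2$ can be made arbitrarily small with $w'$ taken
from a smooth iteration. Let $d_{BL}$ be the bounded Lipschitz distance.

\begin{prop}\label{T:iteration}
Let $w$ be approximable.
\begin{enumerate}
\item If $\Theta$ is $n^{-1/2}$-Lipschitz, then
$\E\abs{\Theta(w)-\E\Theta(w)}\to0$.
\item Let $h=U^*Q(Uw^\circ)$, with $Q$ as in a smooth iteration. There are
deterministic numbers $s_j=s_j(n)$ such that
\[
\sum_j\E\Big[1_{b_j=0}\,
d_{BL}\big(\mathrm{Law}(h_j\mid B),N(0,s_j^2)\big)\Big]=o(n).
\]
\item Suppose that $n$ runs through primes, $M=1$, and $b_j=1_{j<N}$ with
$N/n\to1/2$. Then $n^{-1}\sum_k\E\Phi(\lambda_k(w^\circ))$ converges for every
radial $\Phi$ with bounded second derivatives.
\end{enumerate}
\end{prop}

Expanding an iteration over trees is a standard way to prove universality
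\cite{BLM}. Matrices of Fourier type are treated in \cite{DLS,GJKP}, and the
dominance of cactus diagrams goes back to \cite{PP}. The arbitrary weights and
the nonlinearity in frequency require the separate argument below.

\begin{proof}
Given $B$, a vector of a smooth iteration is an odd, $C$-Lipschitz function of
$\xi$. So its coordinates and its Fourier coefficients are uniformly
subgaussian, and $\Theta$ of it is concentrated given $B$. Changing
$\delta n$ rows of $B$ changes the vector by $O(\sqrt{\delta n})$ in
conditional $L^2$ norm, by induction on $t$. This changes the conditional mean
of $\Theta$ by $O(\sqrt\delta)$. Concentration of product measures in the
Hamming metric now proves (1) for smooth iterations, and the general case
follows by approximation.

\medskip

We next reduce (2) and (3) to polynomial iterations. For vectors $w$ which are
odd in $\xi$, and $p\ge2$, put
\[
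[w]_p=\sup_n\big(n^{-1}\E\norm{\nabla_\xi w}_{S_p}^p\big)^{1/p},
\]
where $S_p$ is the Schatten norm. The Gaussian Poincar\'e inequality in $L^p$
states that $\E\abs{u-\E u}^p\le C_p\E\abs{\nabla u}^p$. Applied to each
coordinate, it gives
\begin{equation}\label{E:schatten}
\frac1n\sum_j\E\abs{w_j}^p+\frac1n\sum_k\E\abs{(Uw^\circ)_k}^p\le C_p[w]_p^p.
\end{equation}
The Jacobian of a coordinatewise map is block diagonal. So
\eqref{E:schatten} and H\"older's inequality for Schatten norms show that the
polynomial rules \eqref{E:site} and \eqref{E:frequency} are continuous for the
family of norms $[\cdot]_p$.

For every $c>0$, a smooth $f(b;\cdot)$ or $Q$ can be approximated by
polynomials in the $C^1$ norm with weight $e^{-c\abs z^2}$. Indeed, one can
approximate first by trigonometric polynomials and then use their Taylor
series. By compactness this is uniform in $b$. Symmetrizing keeps $f$ odd, and
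makes the approximant to $Q$ a real combination of the functions
$\abs z^{2r-2}z$. The inputs of a rule in a smooth iteration are subgaussian
and have bounded Jacobians, so this replacement changes its output little in
$[\cdot]_p$. By induction on $t$ and the continuity just noted, each vector of
a smooth iteration is a limit, in all the norms $[\cdot]_p$, of vectors from
polynomial iterations. By \eqref{E:schatten}, it suffices to prove (2) and (3)
for polynomial iterations, with $Q$ and $\Phi$ polynomial as well.

\medskip

For $Q(z)=\abs z^{2r-2}z$,
\begin{equation}\label{E:node}
(U^*Q(Uw))_j=n^{1-r}
\sum_{j_1+\dotsb+j_r\equiv j_{r+1}+\dotsb+j_{2r-1}+j}
w_{j_1}\dotsm w_{j_{2r-1}},
\end{equation}
with congruence modulo $n$. So a product of iterates at a site $j$ expands
over finitely many trees rooted at $j$, in which site nodes alternate with
frequency nodes. A frequency node $e$ has even degree $2r_e$. It carries the
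factor $n^{1-r_e}$ and the congruence in \eqref{E:node}. A site node other
than the root carries a summation label $i$, a bounded function of $b_i$ which
vanishes at holes, and a monomial in $\xi_i$. By oddness, the degree of this
monomial has the same parity as the degree of the node.

Merge site nodes with equal labels, and call the resulting connected
multigraph a diagram. The expectation factors over its site nodes. It is
bounded, and it vanishes unless each non-root site node $u$ has even degree
$d_u$. Consider such a diagram, with root degree $p$. Let $\cN$ be the space
of rational combinations of its congruences in which all non-root labels
cancel. A fixed integer system of rank $\varrho$ in $k$ unknowns has
$O(n^{k-\varrho})$ solutions modulo $n$. Since $\sum_e2r_e=p+\sum_ud_u$,the diagram contributes $O(n^\Xi)$, where
\[
\Xi=\dim\cN-\frac p2-\sum_u\Big(\frac{d_u}2-1\Big).
\]
\emph{We claim that if the congruences have a solution with distinct labels,
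then $\Xi\le0$. Moreover $\Xi<0$ unless each component left by deleting the
root was joined to the root by exactly two edges.}

Delete the root and the site nodes of degree at least $4$, and call the
remaining components clusters. Each cluster has a positive even number of
edges to deleted nodes, which we call its legs. On a cluster, the coefficients
of an element of $\cN$ are determined up to a scalar and agree up to sign.
Call the cluster active if some combination of its congruences with
coefficients $\pm1$ cancels all of its own labels. Then $\dim\cN$ is at most
the number of active clusters.

The congruences are invariant under translating all labels. So for an active
cluster with two legs, the combination just described says that the labels at
the ends of the legs are equal. Both legs therefore end at the same node. If
that node $u$ is not the root, remove the cluster. This lowers $d_u$ by $2$
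and $\dim\cN$ by $1$, so it preserves $\Xi$. It also preserves the hypothesis
of the claim and the way the root edges are grouped into components.

Recompute the clusters and repeat until every active cluster with two legs is
attached to the root. Let $\ell$ be the number of these. All other active
clusters have at least four legs, so
\[
\dim\cN\le\ell+\frac14\Big(p-2\ell+\sum_{d_u\ge4}d_u\Big),\qquad
\Xi\le-\frac{p-2\ell}4-\sum_{d_u\ge4}\Big(\frac{d_u}4-1\Big).
\]
This proves the claim.

\medskip

For (2), condition on $b_j=0$ and consider a product of $p$ iterates of type
\eqref{E:frequency} at the site $j$. No non-root node can have the label $j$.
By the claim, up to $o(1)$ only those labelings contribute in which the $p$
trees fall into pairs, with no non-root label shared between different pairs.
For a given pairing, these labelings sum to the product of the corresponding
covariances, up to terms in which two pairs do share a label. Such terms are
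bounded by diagrams with even degrees and a component having at least four
root edges, so they are $o(1)$. Thus the joint moments are bounded and satisfy
Wick's formula up to $o(1)$, uniformly in $j$.

Apply this to two copies $h_j,h_j'$ built from the same $B$ and independent
noise. They are uncorrelated, since each has mean zero given $B$. Hence they
are asymptotically independent $N(0,s_j^2)$ variables, where
$s_j^2=\E[h_j^2\mid b_j=0]$. For bounded continuous $f$, the second moment of
$\E[f(h_j)\mid B]$ is $\E f(h_j)f(h_j')$. So $\E[f(h_j)\mid B]$ is concentrated
at its Gaussian value, and (2) follows.

\medskip

For (3), write
$\sum_k\abs{\lambda_k(w^\circ)}^{2r}=\sum_jw_j^\circ(U^*Q(Uw^\circ))_j$ and
expand as above. Each diagram contributes a constant times
$n^{-1+\sum_e(1-r_e)}$ times the number of its solutions with distinct labels
in $[0,N)$, the root label now being free.

For large prime $n$, the solutions of the congruences, divided by $n$, are the
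$n$-torsion points of a fixed subtorus $\mathbb T$ of a power of
$\R/\mathbb Z$. If two coordinates agree on all of $\mathbb T$, the
contribution is zero. Otherwise coincidences are negligible, the claim
applies, and the contribution is a constant times $n^\Xi$ times the proportion
of torsion points with all coordinates in $[0,N/n)$, up to $o(1)$. The torsion
points equidistribute in $\mathbb T$. Each coordinate is uniform under Haar
measure, because $\mathbb T$ contains the diagonal. So this proportion
converges.
\end{proof}

\begin{lem}\label{T:chain}
Fix $\theta$ and $T$, and run the parallel chain given $B$. Every sequence of
dimensions has a subsequence along which $x^T=B\sigma^T$ is approximable. In
the setting of Proposition \ref{T:iteration}(3), no subsequence is needed.
\end{lem}

\begin{proof}
We show by induction on $t$ that the $M$ vectors $(\sigma^t_{jl})_j$ are
jointly approximable. Take the initial spins to be signs of coordinates of
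$\xi$. Select $i$ for $S$ by an even function of a fresh Gaussian coordinate.
Update a selected spin to
$\operatorname{sign}(\tanh\partial_i\varphi-u_i)$, where $u_i$ is uniform on
$[-1,1]$ and is an odd function of another fresh coordinate.

The functions $\chi'(\psi)$ and $\bar q$ are bounded and
$Cn^{-1/2}$-Lipschitz. By Proposition \ref{T:iteration}(1), their values at
$x^t$ converge in probability to constants along a subsequence. Up to
$O(1/n)$, both are continuous functions of averages
$n^{-1}\sum_k\Phi(\lambda_k)$, with $\Phi$ equal to $V$ or to the Laplacian of
$V$ or $W$. So in the setting of part (3) they converge along the whole
sequence.

Substitute these constants in \eqref{E:fields} and \eqref{E:discrete}. The
fields $\partial_i\varphi$ are then given by rules of the forms
\eqref{E:frequency} and \eqref{E:site}, with mean square error $o(1)$ per
site. Finally, smooth the sign function and the indicator of $S$, preserving
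their parities. Since $u_i$ is uniform and independent of the past, a small
mean square error in the fields causes a small mean square error in the new
spins.
\end{proof}

\section{Comparison with Gaussian entries}\label{S:comparison}

Under the Gibbs measure of $H(B\sigma)$, with $x=B\sigma$ and $e_j$ the $j$th
basis vector, define
\[
\ell_j(u)=\av{e^{H(x+ue_j)-H(x)}},\qquad u\in\R.
\]
This function is even. The second derivative of $\log\ell_j$ at $u$ is the
mean of $q_j$ plus the variance of $h_j$ under the Gibbs measure of
$H(ue_j+B\sigma)$. By \eqref{E:entries},
\begin{equation}\label{E:row}
\abs{\partial h_j}\le\sqrt2\abs{\nabla h_j}+C\eps_0
\end{equation}
with $C$ absolute. So Lemma \ref{T:criterion} and \eqref{E:regular} imply
\begin{equation}\label{E:subgaussian}
\abs{\log\ell_j(u)}\le Cu^2,\qquad\av{e^{uh_j}}\le e^{Cu^2},
\end{equation}
with $C$ depending on $A$ but not on $M$.

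\begin{prop}\label{T:cavity}
Fix $A$, $M$, and $u_0$, and let $B$ have independent rows. There are
deterministic $\alpha_j\in[-\frac14,\frac14]$ such that
\[
\sum_j\E\Big[1_{b_j=0}\sup_{\abs u\le u_0}
\abs{\log\ell_j(u)-\tfrac12\alpha_ju^2}\Big]=o(n),
\]
uniformly in the laws of the rows.
\end{prop}

\begin{proof}
It is enough to show that for every sequence of laws and every $\eps>0$, the
sum can be made at most $\eps n$ along a subsequence. Let $\eps'>0$. Choose the
chain by Proposition \ref{T:sampling} with accuracy $\eps'$. Pass to a
subsequence as in Lemma \ref{T:chain}, along which $\chi'(\psi(x^T))$ and
$\bar q(x^T)$ also converge in probability to constants. Call the second limit
$q$. By \eqref{E:fields}, Proposition \ref{T:iteration}(2) applies to
$h(x^T)$.

For each fixed $B$, apply Proposition \ref{T:sampling} to $\abs{\bar q-q}$ and
to $n^{-1}\sum_{b_j=0}f_j(h_j)$, where the $f_j$ are arbitrary $1$-Lipschitz
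functions. Both are $Cn^{-1/2}$-Lipschitz by \eqref{E:regular}. Taking the
supremum over the $f_j$ and then averaging over $B$ gives
\[
\sum_j\E\Big[1_{b_j=0}\,d_{BL}\big(\mathrm{Law}_\mu(h_j),N(0,s_j^2)\big)
+\av{\abs{q_j-q}}\Big]\le C\eps'n+o(n).
\]
For $\abs u\le u_0$,
\begin{equation}\label{E:taylor}
H(x+ue_j)-H(x)=uh_j+\tfrac12u^2q_j+O(\abs u^3n^{-1/2}),
\end{equation}
and \eqref{E:subgaussian} supplies uniform integrability. So for small $\eps'$,
apart from a set of holes whose expected size is an arbitrarily small multiple
of $n$, the function $\log\ell_j(u)$ is close to $\frac12(s_j^2+q)u^2$ and
$s_j^2$ is close to $\Var_\mu h_j$.

By \eqref{E:psi}, $\nabla^2H$ is the sum of a matrix whose rows have length at
most $C\eps_0$, with $C$ absolute, and a rank one matrix of bounded norm. By
\eqref{E:poincare} and \eqref{E:row}, it follows that $\Var_\mu h_j\le1/10$ for
all but boundedly many $j$, provided the absolute constant $\eps_0$ is small.
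Likewise $\abs q\le1/10$ by \eqref{E:entries}. We may therefore take
$\alpha_j$ to be the point of $[-\frac14,\frac14]$ nearest to $s_j^2+q$. Each
exceptional hole contributes $O(1)$ by \eqref{E:subgaussian}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:comparison}]
By Lemma \ref{T:truncation}, it suffices to prove \eqref{E:comparison} with $H$
in place of $\cH$, for each fixed $A$. The lemma applies to the Gaussian side
as well. Indeed, let $g^{(M)}$ have independent coordinates, each a normalized
sum of $M$ signs. Then $a\sqrt v\,g^{(M)}$ has the form $B\sigma$, and we may
let $M\to\infty$ with $n$ fixed, since $e^H$ and $e^{\cH}$ are bounded and
continuous.

We need this approximation uniformly in $n$. By \eqref{E:subgaussian} and
\eqref{E:taylor}, $\ell_j(u)=1+cu^2+O(\abs u^3)$ for $\abs u\le2$, with a
bounded coefficient $c$ and uniformly in the width. So replacing one term
$b\sigma_i$ by $b(\sigma_i+\sigma_i')/\sqrt2$ changes $\log\E e^H$ by
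$O(\abs b^3)$. Doubling $M$ repeatedly gives
\begin{equation}\label{E:width}
\abs{\log\E e^{H(a\sqrt v\,g^{(M)})}-\log\E e^{H(a\sqrt v\,g)}}
\le CnM^{-1/2}.
\end{equation}

Fix $M$ and $\eta\in(0,1)$. For $p\in[0,1]$, give the sites independent types
as follows:
\[
x_j=\begin{cases}
0&\text{with probability }\eta,\\
a_jX_j&\text{with probability }(1-\eta)(1-p),\\
a_j\sqrt{v_j}\,g_j^{(M)}&\text{with probability }(1-\eta)p.
\end{cases}
\]
This defines a spin matrix $B$ with independent rows. Let $G$ be the set of
sites of the third type, and put
\[
P(p,v)=\E\Big[\log\E\big[e^{H(x)}\mid B\big]+\sum_{j\in G}\kappa(v_j)\Big],
\qquad P(p)=\min_{v\in[1/2,2]^n}P(p,v).
\]
By \eqref{E:subgaussian}, filling a hole changes the logarithm by at most a
constant $C_M$. So, using \eqref{E:width}, $P(0)$ and $P(1)$ are within
$(C_M\eta+CM^{-1/2})n$ of the two sides of \eqref{E:comparison} for $H$.

The function $P$ is Lipschitz. At a point $p\in(0,1)$ where it is
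differentiable, $P'(p)$ is the $p$-derivative of $P(p,v)$ at a minimizer $v$.
Let $\tilde\ell_j$ be $\ell_j$ for the system with $j$ turned into a hole,
which does not depend on the type of $j$. Set
\[
G_j(t)=\kappa(t)+\E\log\E\big[\tilde\ell_j(a_j\sqrt t\,g_j^{(M)})\mid B\big].
\]
Then $P(p,v)$ is $(1-\eta)p\,G_j(v_j)$ plus terms not involving $v_j$. Hence
$v_j$ minimizes $G_j$ on $[\frac12,2]$, and
\[
P'(p)=(1-\eta)\sum_j\Big(\min_{1/2\le t\le2}G_j(t)
-\E\log\tilde\ell_j(a_j)\Big).
\]
Each site is a hole with probability at least $\eta$. So Proposition
\ref{T:cavity}, with $u_0=\sqrt{2M}$, lets us replace $\tilde\ell_j(u)$ by
$e^{\alpha_ju^2/2}$ at a total cost $o(n)$, uniformly in $a$, $p$, and $v$.

Put $\alpha=\alpha_ja_j^2$. As $M\to\infty$, the $j$th term then tends,
uniformly in $\abs\alpha\le\frac14$, to
\[
\min_{1/2\le t\le2}\Big\{\kappa(t)-\frac12\log(1-\alpha t)\Big\}
-\frac\alpha2 .
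\]
The minimum is attained at $t=1/(1+\alpha)$, and this expression equals $0$.
Letting $n\to\infty$, then $\eta\to0$, and then $M\to\infty$ proves the
theorem.
\end{proof}

\section{Counting sequences by merit factor}\label{S:merit}

\begin{proof}[Proof of Theorem \ref{T:merit}]
Take $W=0$, let $n$ be the least prime exceeding $2N$, and let $a_j=1_{j<N}$.
Then $n/N\to2$. Put $\beta_0=\eps_0/3$. By \eqref{E:pad}, the two exponents in
part (1) correspond to $\cH$ with parameter $\beta n/N$. Both sides of
\eqref{E:comparison} are $Cn$-Lipschitz in that parameter, so we may replace
it by $2\beta$. By Theorem \ref{T:comparison}, it remains for part (1) only to
show that the limit for signs exists.

Fix $A$, and let $\varphi=-2\beta n\chi(\psi(a\sigma))$. The derivative of
$n^{-1}\log\E e^\varphi$ in $\beta$ is $-2\av{\chi(\psi)}$. By Proposition
\ref{T:sampling}, for large $N$ the mean $\av{\chi(\psi)}$ is arbitrarily close
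to $\E\chi(\psi(x^T))$ for a suitable chain. The latter converges by Lemma
\ref{T:chain} and parts (1) and (3) of Proposition \ref{T:iteration}. Hence
$\av{\chi(\psi)}$ converges. Integrate in $\beta$, and let $A\to\infty$ using
Lemma \ref{T:truncation}. This proves (1).

\medskip

By Lemma \ref{T:truncation}, the convex functions
$\beta\mapsto N^{-1}\log\E e^\varphi$ have second derivatives bounded by an
absolute constant. So $\Lambda$ is continuously differentiable, and derivatives
converge in both limits. Put $\cE=2\sum_k\abs{\lambda_k(a\sigma)}^4$. The
estimates in the proof of that lemma give
\[
\Lambda'(\beta)=1-\lim_{A\to\infty}\lim_{N\to\infty}N^{-1}\av\cE .
\]
Here and below the inner limit may be read as either an upper or a lower limit.

Split $\cE=\E\cE+\cE_2+\cE_4$ into its homogeneous multilinear parts. By
\eqref{E:pad}, $\cE$ is $2/n$ times the sum of
$\sigma_i\sigma_j\sigma_k\sigma_l$ over $i+j=k+l$ in $[0,N)$. So
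$\E\cE\sim2N$. There are $(\frac23+o(1))N^3$ solutions with distinct entries,
and each monomial arises from eight of them. Hence
$\E\cE_4^2\sim\frac{16}3N$. Also
\[
\cE_2=\frac4n\Big[\Big(\sum_{j\text{ even}}a_j\sigma_j\Big)^2
+\Big(\sum_{j\text{ odd}}a_j\sigma_j\Big)^2-N\Big],
\]
so $\E\cE_2^2=O(1)$, and $\av{\cE_2}=O(1)$ by \eqref{E:poincare}. Since
$\sum_j\sigma_j\partial_j\cE=4\cE_4+2\cE_2$,
\[
4(\av\cE-\E\cE)=\sum_j\av{\partial_j\cE\,\tanh\partial_j\varphi}+O(1).
\]

With probability tending to $1$ we have $\psi<K_0-1$, and then $\chi$ acts as
the identity at $\sigma$ and its neighbors. Formula \eqref{E:discrete} holds
also for $n\psi$ and $\cE$, with their own derivatives in place of $h_j$ and
$q_j$. So \eqref{E:V} and \eqref{E:moments} show that
$N^{-1}\langle\abs{\partial\varphi+\beta\partial\cE}^2\rangle$ tends to $0$ as
$N\to\infty$ and then $A\to\infty$. Therefore
\begin{equation}\label{E:derivative}
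\Lambda'(\beta)=-1+\frac14\lim_{A\to\infty}\lim_{N\to\infty}
\frac1N\sum_j\av{\partial_j\cE\,\tanh(\beta\partial_j\cE)}.
\end{equation}

The entropy of $\mu$ relative to the uniform measure is at most
$-\E\varphi\le C\beta N$. By Marton's inequality, we can couple
$\sigma\sim\mu$ with a uniform $\sigma'$ so that
$\E\abs{\sigma-\sigma'}^2\le C\sqrt\beta N$. The gradient of $\cE$ is cubic in
the $\lambda_k$, which satisfy \eqref{E:moments} under both measures. Also
$D_j^2\cE$ is bounded and $Cn^{-1/2}$-Lipschitz on the cube. So
\eqref{E:discrete} and the Cauchy--Schwarz inequality give
\[
\E\abs{\partial\cE(\sigma)-\partial\cE(\sigma')}^2\le C(\beta^{1/4}N+1),
\]
with $C$ absolute. Under the uniform measure, $\partial_j\cE$ is a polynomial
of degree three with bounded second moment, and hence bounded fourth moment.
Furthermore
\[
\sum_j\E(\partial_j\cE)^2=4\E\cE_4^2+2\E\cE_2^2\sim\tfrac{64}3N.
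\]
Thus \eqref{E:derivative} gives $\Lambda'(\beta)=-1+\frac{16}3\beta+o(\beta)$.
The first formula in (3) follows by integration, and the second by convexity
and the definition of $I$.

\medskip

In particular $-\Lambda'(\beta_0)<1$, so we may choose $F_0>1$ with
$1/F_0>-\Lambda'(\beta_0)$. Let $1<F<F_0$. The upper bound in (2) is Markov's
inequality.

For the lower bound, let $F<F'<F_0$, and choose $\beta\in(0,\beta_0)$ with
$-\Lambda'(\beta)=1/F'$. Since $\Lambda$ is differentiable at $\beta$, the
variable $1/F_N$ tends to $1/F'$ in probability under the measure tilted by
$e^{-\beta N/F_N}$. Undoing the tilt,
\[
\liminf_{N\to\infty}\frac1N\log\Prob[F_N\ge F]
\ge\Lambda(\beta)+\frac\beta{F'}=-I(F').
\]
Since $I$ is continuous, letting $F'\downarrow F$ completes the proof.
\end{proof}

\end{document}
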